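\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{How Many Agents Can Reach Equilibrium in\\ Distributed Submodular Maximization?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacobi-style methods for distributed submodular maximization seek a profile in which each of $I$ agents plays the best of its $K$ strategies against the others. A random profile does this for a fraction $1/K$ of the agents. We prove that no efficient algorithm does noticeably better: reaching a fraction $1/K+\epsilon$ takes exponentially many evaluations of the objective, and is PLS-complete when the objective is a circuit and $K$ is a prime power. For every target number of agents, the optimal number of evaluations lies, up to polynomial factors, between the worst-case cost of blind sampling and its square root. The difficulty survives approximation. With two strategies per agent and any factor $\alpha$, it is PLS-complete to bring a fraction $7/8+\epsilon$ of the agents within a factor $\alpha$ of their best marginal contributions. It also survives an explicit description of the objective. For weighted coverage, equivalently weighted Max-SAT, it is PLS-complete to make a fraction $5/6+\epsilon$ of the agents best-respond, or to make all agents do so within any factor $\alpha$.
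\end{abstract}

\section{Introduction}

Consider $I$ agents who share a monotone submodular objective $F$ and wish to solve
\begin{equation}\label{P}
\begin{aligned}
\text{maximize}\quad &F(a_1,\dots,a_I)\\
\text{subject to}\quad &a_i\in\mathcal A_i,\quad i=1,\dots,I,
\end{aligned}\tag{P}
\end{equation}
where agent $i$ owns a set $\mathcal A_i$ of $K$ strategies. Du, Qian, Claudel and Sun \cite{du} proposed a Jacobi-style stochastic gradient iteration for (\ref{P}). All agents update at once, and the target is an \emph{equilibrium}, a profile in which every agent plays a best response. They showed that an equilibrium has at least half of the optimal value. They also suggested that their iteration is much cheaper than exhaustive search, and left its complexity open.

The value guarantee alone is easy to obtain. The greedy algorithm attains the ratio $1/2$ \cite{fnw}, and continuous methods approach $1-1/e$ \cite{ccpv}, also over networks \cite{robey}. What an equilibrium adds is stability, since no agent has a reason to move. Stability of \emph{all} agents is known to be expensive. Finding a local maximum on the hypercube needs exponentially many queries \cite{aldous,aaronson} and exponential communication \cite{bdn}. It is complete for the class PLS \cite{jpy} in the cases of Max-SAT and Max-Cut \cite{krentel90,sy,et} and in several submodular settings \cite{dfk,comp}. These results count a profile as a failure when a single agent wants to move. They leave open that simultaneous updates quickly satisfy 99\% of the agents, which would be enough in most large networks.

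A second way to relax the goal is to ignore small improvements. If they are measured against the total value, polynomial time suffices \cite{ops}. If they are measured against the agent's own utility, the answer depends on the game. Cut games, which are special coverage problems, admit the factors $3+\epsilon$ \cite{bck} and about $2.74$ \cite{cj}, whereas congestion games are PLS-complete for every factor \cite{sv}. Excusing a constant fraction of the players was proposed by Babichenko, Papadimitriou and Rubinstein \cite{bpr} as an analogue of the PCP theorem for the class PPAD, and Rubinstein \cite{rub} proved a query lower bound of this kind. Those works concern additive approximation of mixed equilibria in general games. With a common bounded objective that task is easy, so they do not apply to (\ref{P}). We know of no earlier hardness result for local search that tolerates a constant fraction of improving agents.

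This paper proves such results. Call an agent \emph{settled} if it plays a best response.
\begin{enumerate}
\item The fraction of agents that can be settled efficiently is exactly $1/K$, the fraction settled by random play. This holds unconditionally for value oracles (Theorem~\ref{th:query}). For circuits and prime powers $K$, any larger fraction is PLS-complete (Theorem~\ref{th:pls}). In particular, the iteration of \cite{du} needs exponentially many evaluations in the worst case merely to settle noticeably more agents than a random profile does.
\item Hardness persists when the two relaxations are combined, with an arbitrarily large approximation factor (Theorem~\ref{th:both}).
\item Each relaxation is hard for explicitly listed weighted coverage functions (Theorems~\ref{th:cover} and~\ref{th:coveralpha}).
\end{enumerate}

Sec.~\ref{sec:prob} fixes the model and analyzes blind sampling. Sec.~\ref{sec:exact} treats exact best responses and Sec.~\ref{sec:approx} approximate ones. Sec.~\ref{sec:movie} turns to movie recommendation, and Sec.~\ref{sec:concl} lists what remains open. All proofs of numbered results are in the Appendix.

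\section{Problem Statement}\label{sec:prob}

Let $K\ge2$ and label each agent's strategies $0,\dots,K-1$. The ground set $\mathcal E$ consists of the $IK$ pairs $(i,a)$. A \emph{profile} $A\in\mathcal A=\prod_i\mathcal A_i$ is a subset of $\mathcal E$ with exactly one strategy per agent, and $A_{-i}$ is $A$ without the strategy of agent $i$. Algorithms must output profiles. All our hard instances satisfy the two assumptions of \cite{du}, the first on all subsets of $\mathcal E$.

\begin{assumption}\label{as:sub}
The function $F:2^{\mathcal E}\to\mathbb R$ is monotone and submodular, and $F(\emptyset)=0$.
\end{assumption}

\begin{assumption}\label{as:unique}
At every profile, each agent has a unique best response.
\end{assumption}

\begin{definition}
The marginal contribution of strategy $a$ of agent $i$ at a profile $A$ is
\[
u_i(a)=F(A_{-i}\cup\{(i,a)\})-F(A_{-i}).
\]
For $\alpha\ge1$, the agent is \emph{$\alpha$-settled} if $u_i(a)\le\alpha\,u_i(a_i)$ for all $a$. It is \emph{settled} if this holds with $\alpha=1$. We write $H(A)$ for the number of settled agents.
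\end{definition}

The equilibria of \cite{du} are the profiles with $H(A)=I$. We consider objectives given by a value oracle, by a Boolean circuit, or by an explicit list of weighted users. In the last two cases an equilibrium solves every search problem below, so these problems reduce to local search and only hardness needs proof. A polynomial-time algorithm for a PLS-complete problem would give one for every problem in PLS.

The simplest method is to draw profiles uniformly at random. Each agent is then settled with probability at least $1/K$. These events can be strongly dependent, but the upper tail of their count is never much lighter than under independence. For $1\le h\le I$, put
\[
\mu_h=\Pr[\Bin(I,1/K)\ge h].
\]

\begin{proposition}\label{pr:blind}
For every $F$, a uniformly random profile satisfies $\Pr[H(A)\ge h]\ge\mu_h/I$.
\end{proposition}
\begin{IEEEproof}
See Appendix A.
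\end{IEEEproof}

The proof adapts the linear-algebra method for bootstrap percolation \cite{mn,hhq}. For $K=2$ the statement is essentially the lower bound of Morrison and Noel \cite{mn} on the size of percolating sets.

\section{Settling a Fraction of the Agents}\label{sec:exact}

\subsection{Number of Function Evaluations}

Let $Q(I,K,h)$ be the least number of value queries with which a randomized algorithm can find, with probability at least $1/2$, a profile with $H(A)\ge h$ for every $F$ satisfying Assumptions~\ref{as:sub} and~\ref{as:unique}. The algorithm may be centralized, may query any subset of $\mathcal E$, and has unlimited computing power.

\begin{theorem}\label{th:query}
For all $I$, $K$ and $h$,
\begin{equation}\label{eq:main}
\frac{1}{I\sqrt{2K\mu_h}}-1\;\le\;Q(I,K,h)\;\le\;\frac{2I^2K}{\mu_h}.
\end{equation}
In particular, settling $(1/K+\epsilon)I$ agents requires at least $e^{\epsilon^2I}/(I\sqrt{2K})-1$ queries.
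\end{theorem}

For fixed $K$, polynomially many queries therefore suffice exactly when $h\le I/K+O(\sqrt{I\log I})$. At the other extreme, $K=2$ and $h=I$ recover the exponent in Aldous's bound $2^{I/2-o(I)}$ \cite{aldous}.

The proof is in Appendix C. As in \cite{aldous,aaronson}, the objective hides a long random path, and we use Aaronson's device of redrawing the coordinates cyclically. The new point is that the objective never lets the profile approach the path. As soon as the profile agrees with a point of the path on $h-1$ agents, the target moves to the next point. Consecutive points differ in at most one agent, so keeping past progress and making new progress ask almost every agent to play the same strategy.

\begin{remark}
One iteration of either algorithm of \cite{du}, with sample size $M$, uses $IKM$ evaluations. Fix any step size, sample size, delays and initial distributions, and suppose that $T$ iterations always yield $(1/K+\epsilon)I$ settled agents with probability at least $1/2$. Then $TM$ is exponential in $I$, for fixed $K$ and $\epsilon$. This does not conflict with the $O(1/T)$ rate stated in \cite{du}, which concerns the movement of the distributions and has an instance-dependent constant.
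\end{remark}

\subsection{Computational Complexity}

Giving the agents a full description of the objective does not move the threshold.

\begin{theorem}\label{th:pls}
Fix a prime power $K$ and $0<\epsilon\le1-1/K$. Given a circuit for $F$, it is PLS-complete to find a profile with at least $(1/K+\epsilon)I$ settled agents.
\end{theorem}

The proof, in Appendix D, stores candidate solutions in a list-decodable code. Error-correcting codes were used for a related purpose in \cite{rub}.

\begin{remark}
The hard objectives take integer values with polynomially many bits. Exponentially large values are necessary for exponential lower bounds, because an objective with values in $\{0,\dots,W\}$ reaches an equilibrium after at most $W$ sequential improvements. Theorems~\ref{th:query} and~\ref{th:pls} also hold if the output may leave some agents without a strategy; see Lemma~\ref{le:embed}.
\end{remark}

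\section{Approximate Best Responses}\label{sec:approx}

In the instances of Sec.~\ref{sec:exact}, an unsettled agent gains very little compared with its current contribution. Submodularity gives real grounds to hope that ignoring such gains removes the difficulty.

\begin{remark}\label{re:sym}
Suppose that all agents choose from one common catalogue, as in the experiments of \cite{du}, and that $F$ depends only on the set of chosen items and has values in $\{0,\dots,W\}$. Let $F^\star$ be the optimum. By submodularity, every agent has a strategy with $u_i(a)\ge(F^\star-F(A))/I$. A best response by an agent that is not $\alpha$-settled thus closes a fraction $(1-1/\alpha)/I$ of the gap. For $\alpha>1$, all agents are $\alpha$-settled after at most $1+\frac{\alpha}{\alpha-1}I\ln W$ such moves. This parallels the result of \cite{cs} on symmetric congestion games.
\end{remark}

With private strategy sets, the hope fails even if many agents are excused.

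\begin{theorem}\label{th:both}
Let $K=2$ and fix $0<\epsilon\le1/8$. Given a circuit for $F$ and an integer $\alpha\ge1$ in binary, it is PLS-complete to find a profile in which at least $(7/8+\epsilon)I$ agents are $\alpha$-settled. This holds for every fixed $\alpha$, and also when $\alpha$ is exponential in $I$. With a value oracle, the task requires $2^{I^{\Omega(1)}}$ queries for every $\alpha$.
\end{theorem}

The proof is in Appendix E. The agents are divided into modules of rapidly decreasing weight. Each module answers one question, namely whether a given local search instance has a solution of value at least $t$. It is rewarded for answering yes only if it stores such a solution. While it answers no, its storage has no influence at the module's own scale, so very small incentives can fill it with an improvement of a solution stored elsewhere.

Binary search with certified positive answers goes back to Krentel \cite{krentel88}, and locks that shield light players from heavy ones appear in \cite{sv}. Plain binary search is defeated by excusing a single module. We instead choose the questions by a weighted-median rule in the spirit of Horstein \cite{horstein}. Unless a local optimum has been found, almost half of the modules then answer wrongly, and almost a quarter of the agents in each of them are not $\alpha$-settled.

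\section{Movie Recommendation}\label{sec:movie}

In the application of \cite{du}, strategies are movies, and a user is covered if he or she likes some chosen movie. We consider the version with private catalogues and weighted users,
\begin{equation}\label{eq:cover}
F(S)=\sum_{e}w_e\,\mathbf 1[S\cap L_e\ne\emptyset].
\end{equation}
The input lists each user $e$, a nonnegative integer weight $w_e$ in binary, and the set $L_e\subseteq\mathcal E$ of liked movies. For $K=2$ this is weighted Max-SAT. Agents are variables, users are clauses, and a variable is settled if flipping it does not increase the satisfied weight.

\begin{theorem}\label{th:cover}
Let $K=2$ and fix $0<\epsilon\le1/6$. For objectives (\ref{eq:cover}), it is PLS-complete to find a profile with at least $(5/6+\epsilon)I$ settled agents, even if each user likes $O(\log I)$ movies.
\end{theorem}

Here the objective cannot decode a long codeword. Copying each variable of a hard instance does not help either, since all copies of one variable can be excused. In Appendix F, each variable is instead a sum of signed tokens, and any small group of agents can send a token to any variable. A single improvable variable then unsettles every group that holds no token, and about half of the remaining groups want to withdraw theirs.

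\begin{theorem}\label{th:coveralpha}
Let $K=2$. For objectives (\ref{eq:cover}) and every integer $\alpha\ge1$, fixed or exponential in $I$, it is PLS-complete to find a profile in which all agents are $\alpha$-settled, even if each user likes at most four movies.
\end{theorem}

This is proved in Appendix G. It shows that the constant-factor algorithms for cut games \cite{bck,cj} have no counterpart for coverage with marginal contributions as utilities, unless all of PLS is solvable in polynomial time.

\section{Conclusion}\label{sec:concl}

Profiles of high value for (\ref{P}) are easy to find, but in the worst case no efficient method makes noticeably more agents best-respond than random play does. A constant fraction of the agents remains unsettled even under an arbitrary approximation factor, and even for explicit coverage objectives.

Several questions remain. The two sides of (\ref{eq:main}) differ by a square, and we do not claim that $7/8$ and $5/6$ are optimal. We do not know whether Theorem~\ref{th:cover} holds for clauses of constant size, in particular for Max-Cut, or whether the two relaxations together are hard for explicit coverage. Finally, our proofs of Theorems~\ref{th:both}--\ref{th:coveralpha} assume that every agent selects a strategy.

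\section*{Appendix}

\subsection{Proof of Proposition~\ref{pr:blind}}

Put $t=h-1$ and $v_i=(1,i,\dots,i^{t-1})\in\mathbb R^t$. Any $t$ of these vectors are linearly independent. Let $\mathcal Y$ be the space of tuples $(y_1,\dots,y_I)$ of real functions on $\mathcal A$ such that $y_i$ does not depend on $a_i$ and
\begin{equation}\label{eq:rel}
\sum_i y_i(A)\,v_i=0\qquad\text{for all }A\in\mathcal A.
\end{equation}
We first compute $\dim\mathcal Y$ and then bound it.

For each $i$, choose a basis of the functions on $\mathcal A_i$ that contains the constant function. The products $\chi$ of these form a basis of the functions on $\mathcal A$. Let $Z(\chi)$ be the set of agents whose factor in $\chi$ is constant. The function $y_i$ is independent of $a_i$ exactly when its expansion uses only products with $i\in Z(\chi)$. So (\ref{eq:rel}) splits into one system $\sum_{i\in Z(\chi)}\hat y_i(\chi)v_i=0$ for each $\chi$, with a solution space of dimension $(|Z(\chi)|-t)^+$. For a uniformly random $\chi$, the size $|Z(\chi)|$ is binomial. Hence
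\[
\dim\mathcal Y=K^I\,\mathbb E(\Bin(I,1/K)-t)^+\ge K^I\mu_h.
\]

At each profile $A$, mark $(H(A)-t)^+$ of the settled agents. Suppose that $y\in\mathcal Y$ has $y_i(A)=0$ whenever $i$ is marked at $A$. We show that $y=0$ by induction over the profiles in order of decreasing $F$. If $i$ is unsettled at $A$, then $y_i(A)=y_i(A')=0$, where $A'$ is a better profile that differs from $A$ only in $a_i$. Thus only the settled unmarked agents can have $y_i(A)\ne0$. There are at most $t$ of them, so (\ref{eq:rel}) forces their values to vanish too. Therefore
\[
\dim\mathcal Y\le\sum_A(H(A)-t)^+\le I\,K^I\Pr[H(A)\ge h],
\]
and the proposition follows.

\subsection{Common Tools}

We write $\agr(\cdot,\cdot)$ for the number of positions in which two words agree.

\emph{Levels.} Let $T_1,\dots,T_R$ be integer-valued functions, called levels, of absolute value at most $B$. Put
\[
[T_1,\dots,T_R]=\sum_{r=1}^R\Lambda^{R-r}T_r,\qquad\Lambda=2\alpha B+1,
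\]
with $\alpha=1$ when exact best responses are considered. Two values of this sum compare in the same way as the vectors of levels compare lexicographically.

To enforce Assumption~\ref{as:unique}, we always append one further level, which rewards the sum of the labels of the chosen strategies. It is modular, and for $K=2$ it amounts to one private user per agent. It gives different values to the strategies of each agent, and it does not affect comparisons decided at earlier levels. We do not mention it again.

\begin{lemma}\label{le:embed}
For every $\Psi:\mathcal A\to\{0,\dots,W\}$ with $W\ge1$, there is an $F$ that satisfies Assumption~\ref{as:sub} and equals $\Psi$ plus a constant on profiles. Each value of $F$ is computed from at most one value of $\Psi$.
\end{lemma}
\begin{IEEEproof}
If $S$ is nonempty and has at most one strategy per agent, complete it to a profile $\bar S$ using label $0$, and put $\psi(S)=\Psi(\bar S)$. Otherwise put $\psi(S)=0$. Let
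\[
F(S)=2W|S|(2IK-|S|)+\psi(S).
\]
The first term has first differences at least $2W$ and second differences $-4W$. Those of $\psi$ are at most $W$ and $2W$ in absolute value. So $F$ is strictly increasing and submodular.
\end{IEEEproof}

For this $F$, an agent without a strategy in $S$ can always improve, and any other agent can improve at $S$ exactly when it can at $\bar S$. Leaving agents without a strategy is therefore of no help.

We use three published results.
\begin{itemize}
\item \emph{FLIP is PLS-complete} \cite{jpy}. The input is a circuit for $\Phi:\{0,1\}^n\to\{0,\dots,2^\ell-1\}$. The task is to find a local maximum, a string whose value no single bit flip increases. We write $\nu(x)$ for the first improving neighbor of $x$, and put $\nu(x)=x$ at a local maximum.
\item \emph{Local Max-Cut is PLS-complete on graphs of maximum degree five} with integer edge weights \cite{et}. A move takes one vertex across the cut.
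\item \emph{List decoding} \cite{gs}. For each fixed prime power $K$ and $\eta>0$, there is a polynomial-time encoding $c:\{0,1\}^n\to\{0,\dots,K-1\}^N$, with $N$ polynomial in $n$, for which
\[
\mathrm{List}(\sigma)=\{x:\agr(\sigma,c(x))\ge(1/K+\eta)N\}
\]
is computable in polynomial time from $\sigma$.
\end{itemize}
Decreasing $\epsilon$ only strengthens our theorems, so we take it to be rational.

\subsection{Proof of Theorem~\ref{th:query}}

For the upper bound, draw $\lceil I/\mu_h\rceil$ random profiles and compute $H$ for each with at most $IK$ queries. By Proposition~\ref{pr:blind}, this succeeds with probability at least $1-1/e$.

For the lower bound, consider an algorithm with $q-1$ queries and count its output as query $q$. Put $L=qI$. Let $c_0$ be a uniformly random profile. For $t=1,\dots,L+1$, obtain $c_t$ from $c_{t-1}$ by redrawing, uniformly at random, the strategy of the agent congruent to $t$ modulo $I$. If $t\ge s+I$, then $c_t$ is uniform and independent of $c_0,\dots,c_s$. Define
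\[
\tau(A)=\max\{t\le L:\agr(A,c_t)\ge h-1\},
\]
with $\tau(A)=-1$ if there is no such $t$. Apply Lemma~\ref{le:embed} to
\[
\Psi(A)=\big[\,\tau(A)+1,\ \agr(A,c_{\tau(A)+1})\,\big].
\]
It suffices to consider algorithms that query $\Psi$.

\emph{Step 1: if $\tau(A)<L$, then $H(A)<h$.} Write $\tau=\tau(A)$. By maximality, at most $h-2$ agents agree with $c_{\tau+1}$. Take any other agent, except the one redrawn at step $\tau+1$ when $\tau\ge0$, and switch it to its strategy in $c_{\tau+1}$. If $\tau\ge0$, this is also its strategy in $c_\tau$, so the agreement with $c_\tau$ grows. In all cases the first level does not decrease. If it stays the same, the second level increases. So this agent is unsettled, and $H(A)\le h-1$.

\emph{Step 2: profiles with $\tau(A)=L$ are hard to find.} Fix the random bits of the algorithm. In a simulated run, answer the $j$-th query $A^j$ with the maximum in the definition of $\tau$ restricted to $t<jI$. By induction, this answer depends only on $c_0,\dots,c_{jI}$, and $A^j$ depends only on $c_0,\dots,c_{(j-1)I}$.

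Let $\mathcal B_j$ be the event that $\agr(A^j,c_t)\ge h-1$ for some $t$ with $jI\le t\le L$. Each such $c_t$ is uniform and independent of $A^j$, so $\Pr[\mathcal B_j]\le L\mu_{h-1}$, where $\mu_0=1$. If no $\mathcal B_j$ occurs, the simulated run is the real run and its output has $\tau<L$. By Step 1, the success probability is at most $q^2I\mu_{h-1}$.

The binomial probabilities of $h-1$ and of $h$ have ratio $h(K-1)/(I-h+1)\le I(K-1)$. Hence $\mu_{h-1}\le IK\mu_h$. Success with probability $1/2$ thus requires $q^2I^2K\mu_h\ge1/2$, which is the lower bound in (\ref{eq:main}). The last claim of the theorem follows from Hoeffding's inequality, which gives $\mu_h\le e^{-2\epsilon^2I}$ for $h\ge(1/K+\epsilon)I$.

Only $q\le K^I$ is relevant, so the values of $\Psi$ have $O(I\log K)$ bits. Taking $K=2$ and $h=I=n$ shows that the oracle version of FLIP with $\ell=O(n)$ needs at least $2^{n/2}/(2n)-1$ queries. We use this in Appendix E.

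\subsection{Proof of Theorem~\ref{th:pls}}

We reduce from FLIP. Put $\eta=\epsilon/2$ and take $m=\lceil1/\eta\rceil$ blocks of $N$ agents. A profile consists of words $\sigma_1,\dots,\sigma_m$. Its \emph{candidates} are $0^n$ and the members of the lists $\mathrm{List}(\sigma_k)$. Let $x$ be the candidate for which the pair $(\Phi(x),x)$ is lexicographically largest, reading strings as integers. Apply Lemma~\ref{le:embed} to
\[
\Psi(A)=\Big[\,\Phi(x),\ x,\ \sum_{k}\agr\big(\sigma_k,c(\nu(x))\big)\Big].
\]
This function is computable in polynomial time.

Suppose that $x$ is not a local maximum. Then $\nu(x)$ is in no list, so fewer than $(1/K+\eta)N$ agents of each block agree with $c(\nu(x))$. Fix one block whose list contains $x$, or any block if $x=0^n$. Take an agent outside this block that disagrees with $c(\nu(x))$, and switch it to agree. The string $x$ remains a candidate. Either the best candidate improves, or it is still $x$ and the third level increases. So the agent is unsettled, and
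\[
H(A)<N+(1/K+\eta)mN\le(1/K+\epsilon)I.
\]
Every profile with at least $(1/K+\epsilon)I$ settled agents therefore yields a local maximum of $\Phi$.

\subsection{Proof of Theorem~\ref{th:both}}

Lemma~\ref{le:embed} cannot be used here, because it gives every strategy a large marginal contribution. We build $F$ from other pieces. A \emph{deficit} is a nonnegative, nonincreasing, supermodular function $d:2^{\mathcal E}\to\mathbb Z$. For any deficit, $F(S)=d(\emptyset)-d(S)$ satisfies Assumption~\ref{as:sub}.

For a set $J$ of agents, let $S_J$ consist of their strategies in $S$. For a function $\psi$ from the profiles of $J$ to $\{0,1\}$, put
\[
\langle\psi\rangle_J(S)=2(|J|-|S_J|)^++\psi(S_J),
\]
where $\psi(S_J)=0$ if $S_J$ is not a profile of $J$. On profiles of $J$ this equals $\psi$.

\begin{lemma}\label{le:deficit}
The functions $\langle\psi\rangle_J$ and $(t-|S\cap C|)^+$, for an integer $t$ and $C\subseteq\mathcal E$, are deficits. Sums and products of deficits are deficits.
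\end{lemma}
\begin{IEEEproof}
The second function is a convex nonincreasing function of $|S\cap C|$, hence a deficit. For $d=\langle\psi\rangle_J$ and distinct strategies $e,e'\notin S$ of agents in $J$, we need $d(S+e)\le d(S)$ and
\[
d(S+e)+d(S+e')\le d(S)+d(S+e+e').
\]
If $|S_J|=|J|-1$, both hold because $d(S)=2$ and $d(S+e),d(S+e')\le1$. Otherwise $\psi$ contributes nothing to the left-hand sides, and both follow from the first term.

Sums are clear. For products, write $\partial_ed(S)=d(S)-d(S+e)$. Then
\[
\partial_e(dd')(S)=d(S)\,\partial_ed'(S)+d'(S+e)\,\partial_ed(S).
\]
All four factors are nonnegative and nonincreasing on sets not containing $e$, so the left-hand side is too.
\end{IEEEproof}

In particular, $\mathbf 1[e\notin S]$ is a deficit. Suppose now that $F$ comes from $d=[d_1,\dots,d_R]$, where each level is a deficit. The \emph{contribution at level $r$} of strategy $a$ of agent $i$ is $\partial_{(i,a)}d_r(A_{-i})$, an integer between $0$ and $B$.

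\begin{lemma}\label{le:crit}
Suppose that the current strategy of agent $i$ contributes nothing at levels $1,\dots,r$, and that another strategy has a positive contribution at level $r$. Then $i$ is not $\alpha$-settled.
\end{lemma}
\begin{IEEEproof}
The other strategy has $u_i\ge\Lambda^{R-r}$. The current one has $u_i<B\Lambda^{R-r}/(\Lambda-1)<\Lambda^{R-r}/\alpha$.
\end{IEEEproof}

\emph{Modules.} We reduce from FLIP, using the binary list-decodable code with $\eta=\epsilon$. There are $m=\lceil\ell/\eta^2\rceil$ modules. Module $k$ has a set $\mathcal G_k$ of $N$ \emph{guards}, who choose between \emph{stay} and \emph{leave}, and a set $\mathcal S_k$ of $N$ \emph{storage agents}, who spell a binary word $\sigma_k$. Thus $I=2mN$. Put
\[
D_k(S)=\big(\lceil N/2\rceil-|\{i\in\mathcal G_k:(i,\text{stay})\in S\}|\big)^+.
\]
At a profile, module $k$ is \emph{closed} if $D_k=0$ and \emph{open} otherwise. At least $N/2$ guards stay in a closed module, and at least $N/2$ leave in an open one.

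Let $x_k$ be the first maximizer of $\Phi$ in $\mathrm{List}(\sigma_k)\cup\{0^n\}$, and let $z_k=\nu(x_k)$. We add a module $0$ that has no agents and is always open, with $D_0=1$, $x_0=0^n$ and $z_0=\nu(x_0)$.

\emph{Thresholds.} Give weight $1$ to every integer $y\in\{1,\dots,2^\ell\}$. For $k=1,\dots,m$ in turn, let $t_k$ be the least $t$ such that $\{y\le t\}$ carries at least half of the current weight. Then $\{y\ge t_k\}$ also carries at least half. Say that module $k$ \emph{contradicts} $y$ if it is open and $y\le t_k$, or closed and $y\ge t_k$. Multiply the weights of the contradicted integers by $1-\eta$, and continue.

The threshold $t_k$ depends only on the guards of modules $1,\dots,k-1$. It is computable in polynomial time, because the weights are constant on each of at most $m+1$ intervals. Each step multiplies the total weight by at most $1-\eta/2$. So if $y$ is contradicted by $w$ modules, then $(1-\eta)^w\le2^\ell e^{-m\eta/2}$. Using $-\ln(1-\eta)\le\eta/(1-\eta)$, we obtain, for every profile and every $y$,
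\begin{equation}\label{eq:lies}
w\ge(1-\eta)\Big(\frac m2-\frac\ell\eta\Big)\ge(1-\eta)\Big(\frac12-\eta\Big)m.
\end{equation}

\emph{Objective.} Let $\mathcal G$ be the set of all guards, and $\mathcal G_{<k}$ the set of guards of modules before $k$. For $i\in\mathcal S_k$ and $a\in\{0,1\}$, define
\begin{align*}
\mathrm{fail}_k&=\mathbf 1[\Phi(x_k)<t_k],\\
\mathrm{hint}_{jia}&=\mathbf 1[\Phi(z_j)\ge t_k\text{ and }c(z_j)_i=a],
\end{align*}
where $c(z_j)_i$ is the symbol at the position of agent $i$. For $1\le k\le m$ and $0\le j\le m$, put
\begin{align*}
V_k&=D_k\,\langle\mathrm{fail}_k\rangle_{\mathcal S_k\cup\mathcal G_{<k}},\\
E_k&=\sum_{i\in\mathcal G_k}\mathbf 1[(i,\text{leave})\notin S],\\
U_j&=D_j\sum_{k\ne j}\sum_{i\in\mathcal S_k}\sum_{a}\mathbf 1[(i,a)\notin S]\,\langle\mathrm{hint}_{jia}\rangle_{\mathcal S_j\cup\mathcal G}.
\end{align*}
By Lemma~\ref{le:deficit} these are deficits, and they are bounded by a polynomial in $I$. Let $F$ come from
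\[
d=[V_1,E_1,V_2,E_2,\dots,V_m,E_m,U_0,U_1,\dots,U_m].
\]
It is computable in time polynomial in the size of the FLIP instance and in $\log\alpha$.

\emph{Analysis.} Fix a profile at which none of $x_0,\dots,x_m$ is a local maximum. Put
\[
y=1+\max\{\Phi(x_j):j\text{ is open}\}.
\]
Some open module $j$ has $\Phi(z_j)\ge y$. We claim that every module $k\ge1$ that contradicts $y$ contains at least $(1/2-\eta)N$ agents that are not $\alpha$-settled. No agent of module $k$ occurs in a level before $V_k$. We apply Lemma~\ref{le:crit} in three cases.

\emph{Case 1: $k$ is open.} Then $\Phi(x_k)<y\le t_k$, so $\mathrm{fail}_k=1$. Consider a guard that leaves. At level $V_k$, leaving contributes $0$, while staying would reduce $D_k$ and contribute $1$. There are at least $N/2$ such guards.

\emph{Case 2: $k$ is closed and $\mathrm{fail}_k=0$.} Consider a guard that stays. The second factor of $V_k$ is zero and does not involve this guard, so staying contributes $0$ at $V_k$. At level $E_k$, staying contributes $0$ and leaving contributes $1$. There are at least $N/2$ such guards.

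\emph{Case 3: $k$ is closed and $\mathrm{fail}_k=1$.} Since $t_k\le y$, some open module $j$ has $\Phi(z_j)\ge t_k$. Take the least one. Then $z_j\notin\mathrm{List}(\sigma_k)$, so more than $(1/2-\eta)N$ storage agents of module $k$ disagree with $c(z_j)$. Let $i$ be one of them. Its contributions at $V_k$ and $U_k$ vanish because $D_k=0$, and it occurs in no other level $V_{k'}$ or $E_{k'}$. At $U_{j'}$ with $j'\ne k$, its strategy $a$ contributes $D_{j'}\,\mathrm{hint}_{j'ia}$. This is zero for $j'<j$. For $j'=j$, it is zero for the current strategy and positive for the other one.

This proves the claim. By (\ref{eq:lies}), the fraction of agents that are not $\alpha$-settled is at least
\[
\tfrac12(1-\eta)\big(\tfrac12-\eta\big)^2>\tfrac18-\eta.
\]
So if $(7/8+\epsilon)I$ agents are $\alpha$-settled, one of $x_0,\dots,x_m$ solves the FLIP instance. The number of agents does not depend on $\alpha$, so $\alpha$ may be exponential in $I$.

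In the oracle model, take $\ell=O(n)$. Then $I$ is polynomial in $n$. Evaluating $F$ and recovering the local maximum each take polynomially many queries to $\Phi$. The bound at the end of Appendix C now gives $2^{I^{\Omega(1)}}$ queries to $F$.

\subsection{Proof of Theorem~\ref{th:cover}}

We reduce from local Max-Cut on a graph with vertices $1,\dots,n$ and maximum degree five. Let $\Phi(x)$ be the weight of the cut $x\in\{0,1\}^n$. Let $\chi_v(x)$ be $1$ if moving $v$ increases this weight and $0$ otherwise. We regard both as multilinear polynomials with integer coefficients. Each $\chi_v$ involves at most six variables.

\emph{Groups.} Put $\eta=\epsilon$. Choose an integer $s\ge1/\eta$ with $s=O(\log n)$, and binary words $c_1,\dots,c_n$ of length $N=\lceil(4+\eta)s\rceil$ with pairwise distances at least $2s$. The relative distance is bounded away from $1/2$ from below, so the greedy Gilbert--Varshamov procedure finds such words, in time $2^{O(N)}=n^{O(1)}$.

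There are $G=\lceil2n/\eta\rceil$ groups, each of $N+2s$ agents. In group $g$, the $N$ \emph{address agents} spell a word $\rho_g$. The \emph{address} of the group is the first $v$ for which $c_v$ is nearest to $\rho_g$. If the address is not $v$, then $\rho_g$ differs from $c_v$ in at least $s$ positions.

The remaining agents form two classes of size $s$, whose parities are $p_g,p'_g\in\{0,1\}$. The \emph{sign} of the group is $p_g-p'_g$. The group is \emph{idle} if its sign is $0$ and \emph{active} otherwise. In an active group, a flip by any of these $2s$ agents makes the group idle. In an idle group, each of the signs $+1$ and $-1$ is produced by a flip of any agent in one of the two classes.

Let $X_v$ be the sum of the signs of the groups with address $v$, and let $Z$ be the number of active groups. Put $Y_v=\sum_g\agr(\rho_g,c_v)$.

\emph{Objective.} Call $\{-1,0,1,2\}$ the \emph{window}. The polynomial
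\[
P(X)=(X+1)X(X-1)(X-2)
\]
vanishes on the window. On the other integers it is positive and increases with the distance from the window. Let $\xi$ and $\iota$ be the polynomials of degree at most three whose values on the window are $(0,0,1,1)$ and $(0,1,1,0)$. Both are integer-valued on $\mathbb Z$, since they are so at four consecutive integers. Put $x_v=\xi(X_v)$ and $\Pi=\sum_vP(X_v)$, and define
\begin{align*}
\Psi=\Big[&-\Pi,\ \ \Phi(x),\ \ -\Pi Z,\ \ \sum_v\chi_v(x)\iota(X_v),\ \ -Z,\\
&\ P(X_1)Y_1,\dots,P(X_n)Y_n,\\
&\ \chi_1(x)Y_1,\dots,\chi_n(x)Y_n\Big].
\end{align*}

This is a polynomial of degree at most $21$ in polynomially many quantities, each depending on one group. After multiplication by $6^7$, it expands into polynomially many integer-valued functions $\psi$, each depending on a set $J$ of $O(\log n)$ agents. Up to an additive constant,
\[
\psi(A_J)=\sum_{\beta\in\{0,1\}^J}\big(\max\psi-\psi(\beta)\big)\,\mathbf 1[A_J\ne\beta].
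\]
The term for $\beta$ is a user of nonnegative weight who likes the movies $(i,1-\beta_i)$ for $i\in J$. We thus obtain in polynomial time an objective (\ref{eq:cover}) that has the same settled agents as $\Psi$.

\emph{Analysis.} Fix a profile. Call $v$ \emph{urgent} if $P(X_v)>0$, or if $\Pi=0$ and $\chi_v(x)=1$. If no vertex is urgent, then $x$ is a locally maximal cut. Otherwise let $v^\star$ be the least urgent vertex. We assign a direction $\delta_v\in\{-1,1\}$ to every vertex.

(a) If $v$ is urgent, there is a $\delta_v$ such that any flip of a parity agent that adds $\delta_v$ to $X_v$ increases $\Psi$. If $X_v$ is outside the window, take the direction toward the window, which increases the first level. If $\Pi=0$ and $X_v\in\{0,1\}$, move to the other of these two values, which preserves the first level and increases the second. If $\Pi=0$ and $X_v\in\{-1,2\}$, move inward, which preserves the first three levels and increases the fourth.

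(b) If $v$ is not urgent, then $X_v$ is in the window. Let $\delta_v$ be the direction that stays within the pair $\{-1,0\}$ or $\{1,2\}$. Consider a flip that makes a group idle and adds $\delta_v$ to $X_v$. It preserves $\Pi$ and $x$, and hence the first two levels. If $\Pi>0$, it increases the third. If $\Pi=0$, then $\chi_v(x)=0$, so it preserves the third and fourth and increases the fifth. In both cases $\Psi$ increases.

It follows that every active group with address $v$ and sign $-\delta_v$ has at least $2s$ unsettled agents. If $X_v$ is outside the window, this is the majority sign among the active groups with address $v$. Otherwise the counts of the two signs differ by at most two. So there are at least $Z/2-n$ such groups.

An idle group with address $v^\star$ has at least $s$ unsettled agents by (a). In any other idle group, at least $s$ address agents disagree with $c_{v^\star}$. A flip by one of them leaves $Z$ and all $X_v$ unchanged and increases $Y_{v^\star}$. Among the last $2n$ levels, the first with a nonzero coefficient is a positive multiple of $Y_{v^\star}$. So these agents are unsettled too.

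The number of unsettled agents is therefore at least
\[
2s(Z/2-n)+s(G-Z)\ge(1-\eta)sG.
\]
Since $I\le(6+2\eta)sG$, they form a fraction greater than $1/6-\eta$. A profile with at least $(5/6+\epsilon)I$ settled agents thus has no urgent vertex, and it yields a locally maximal cut.

\subsection{Proof of Theorem~\ref{th:coveralpha}}

We reduce from FLIP. Each level below is a set of clauses, and its deficit is the number of these clauses left uncovered. Giving the clauses of level $r$ the weight $\Lambda^{R-r}$ produces an objective (\ref{eq:cover}) to which Lemma~\ref{le:crit} applies.

\emph{Guards and registers.} For $k=1,\dots,\ell$ there is one guard variable $g_k$. Let $t_k$ be the $\ell$-bit number with digits $g_1\cdots g_{k-1}10\cdots0$. Register $k$ holds a string $x_k\in\{0,1\}^n$, together with one variable for each gate of a fan-in-two circuit that decides whether $\Phi(x_k)\ge t_k$. Let $C_k$ be the usual set of clauses, each of size at most three, stating that these gates are correct and that the circuit accepts. The first levels are $V_1,E_1,\dots,V_\ell,E_\ell$, where
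\[
V_k=\{\bar g_k\vee C:C\in C_k\},\qquad E_k=\{g_k\}.
\]

\emph{Controller.} A further fan-in-two circuit first computes the strings $o_k=g_k\wedge x_k$ bit by bit. From these and the guards alone, it computes a maximizer $x^\star$ of $\Phi$ among the $o_k$, the string $z=\nu(x^\star)$, and the correctly evaluated contents of every register for $x_k=z$.

Each controller gate is an agent and has its own level. These levels come next, in topological order. An initial gate $o=g\wedge x$ has the clauses
\[
\bar g\vee\bar x\vee o,\qquad\bar g\vee x\vee\bar o,\qquad g\vee\bar o.
\]
Every other gate has one clause for each assignment of its inputs, stating that the inputs differ from that assignment or that the output is correct. The last level contains $r\vee\bar e$ and $\bar r\vee e$ for each register variable $r$, where $e$ is the controller's output for $r$. All clauses have at most four literals.

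\emph{Analysis.} Suppose that all agents are $\alpha$-settled. A controller gate occurs in no level before its own. An incorrect value contributes nothing there, and the correct value contributes $1$. By Lemma~\ref{le:crit}, all controller gates are correct.

If $g_k=1$, then $C_k$ is satisfied. Otherwise Lemma~\ref{le:crit} would apply to the guard at level $V_k$. Hence
\[
\Phi(z)\ge\Phi(x^\star)\ge\Phi(x_k)\ge t_k.
\]

Now let $g_k=0$. Before the last level, every clause containing a variable of register $k$ also contains $\bar g_k$. By Lemma~\ref{le:crit} at the last level, the register equals the controller's output. Moreover $C_k$ is not satisfied, since otherwise the lemma would apply to the guard at level $E_k$. Hence
\[
\Phi(x^\star)\le\Phi(z)<t_k.
\]

By induction on $k$, both $\Phi(x^\star)$ and $\Phi(z)$ have the binary digits $g_1\cdots g_\ell$. So $\Phi(\nu(x^\star))=\Phi(x^\star)$, and $x^\star$ is a local maximum.

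\end{document}
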